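# A short proof of the monotonic approach to bilevel nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuy, Migdalas and Hoai-Phuong proposed to solve a bilevel program by turning it into a monotonic optimization problem and applying a branch-reduce-and-bound (BRB) algorithm. We derive both the equivalence of the two problems and the convergence of the algorithm from one set identity. We assume continuous data, a compact constraint region, and a follower's constraint that is monotonic in the leader's action. Convergence also requires a limit point to be feasible, which holds whenever the monotonic feasible set is closed. No continuity of the monotonic objective is used. As printed, both original statements admit counterexamples: the follower's value function must leave out the leader's constraint, and continuity on the interior of its domain does not ensure convergence. The statements proved here are the corrected ones.

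**Keywords** Bilevel nonlinear programming · Monotonic optimization · Branch-reduce-and-bound method · Value function

**AMS subject classification** 90C26 · 65K05 · 90C30

## 1 Introduction

In a two-level decision system a leader acts first, and a follower replies by solving an optimization problem that depends on this action. The leader seeks the action whose outcome, reply included, is best for the leader. As mathematical programs, such problems go back to Bracken and McGill [1].

A standard way to reach a single level is to require that the follower's cost not exceed the follower's optimal value [7]. The monotonic nature of this constraint was exploited for linear problems in [14]. Building on monotonic optimization [10, 11] and on composite monotonic constraints [12], Tuy, Migdalas and Hoai-Phuong [13] treated the general bilevel problem (GBP). Their main result has two parts: (GBP) is equivalent to a monotonic problem (Q) [13, Prop. 9], and an infinite run of the BRB algorithm yields a global optimal solution [13, Prop. 12].

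Their convergence proof follows the usual pattern for branch and bound [4], also used in the later general treatment [5]. The boxes shrink to a point, and continuity forces the bounds to the objective value there. Here the objective and the constraint of (Q) are both optimal value functions, so their continuity is a real issue. It is imposed in [13] as an extra assumption and verified for convex data on the interiors of the domains.

The purpose of this paper is to give a simpler proof. We write the feasible set of (GBP) as a union of compact sets indexed by the feasible points of (Q). The equivalence is then immediate. Convergence follows because these same sets are nested along any branch of the algorithm, and so have a common point. No preparatory results on the two value functions are needed, nor any regularity of the objective of (Q), nor a feasible starting point. The inequalities behind the identity are those of [13], and intersecting nested level sets is the classical proof of Weierstrass' theorem. It is also known that polyblock approximation needs only a semicontinuous objective; see [8].

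The printed statements of [13] cannot be proved as they stand, because they are false. Two corrections are needed.

1. The value function of [13] includes the leader's constraint, and this can change the optimal value. We prove the equivalence for every decreasing function that reproduces the follower's optimal value. This includes the function of [13] when the leader's constraint does not involve the follower's variables. We also correct a misprint in the problem that recovers a solution.
2. Under all the assumptions of [13], (GBP) may be feasible and have no optimal solution. We prove convergence when the value function is upper semicontinuous at the limit point. The original argument uses continuity of both functions at that point.

Section 2 fixes terminology. The equivalence is proved in Sect. 3 and convergence in Sect. 4; these two sections contain the whole proof. Section 5 discusses the hypotheses, and Sect. 6 gives the counterexamples.

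## 2 Basic concepts

Vector inequalities are componentwise, and $[p,q]=\{z\mid p\le z\le q\}$ is a *box*. An extended-real-valued function $h$ is *decreasing* if $z\le z'$ implies $h(z)\ge h(z')$. A set $G\subset[a,b]$ is *downward* if $a\le z'\le z\in G$ implies $z'\in G$. Minimizing a decreasing function over a downward set is a *monotonic optimization problem*.

The infimum of the empty set is $+\infty$. A point *solves* a problem if it is feasible and attains a finite optimal value. For $z=(u,t)\in\mathbb R^m\times\mathbb R$ we write $\hat z=u$.

We use two classical facts. A nested sequence of nonempty compact sets has a common point (Cantor). An infinite rooted tree in which every node has finitely many children has an infinite branch (König).

## 3 The bilevel program as a monotonic problem

The problem is

$$\min F(x,y)\quad\text{s.t.}\quad g_1(x,y)\le 0,\quad x\in\mathbb R^{n_1}_+,\quad y\text{ solves }\mathrm R(x),\tag{GBP}$$

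where $C:\mathbb R^{n_1}\to\mathbb R^m$ and $\mathrm R(x)$ is the follower's problem

$$\min\{d(y)\mid g_2(C(x),y)\le 0,\ y\in\mathbb R^{n_2}_+\}.$$

We keep the first three assumptions of [13] throughout.

- **(A1)** $F$, $C$, $d$, $g_1$, $g_2$ are continuous.
- **(A2)** $D=\{(x,y)\ge 0\mid g_1(x,y)\le0,\ g_2(C(x),y)\le0\}$ is nonempty and compact.
- **(A3)** $g_2(u,y)$ is decreasing in $u$, and $\mathrm R(x)$ is solvable for every $x\ge0$.

Let $v(x)$ be the optimal value of $\mathrm R(x)$. Every $(x,y)\in D$ has $d(y)\ge v(x)$, so the feasible set and the optimal value of (GBP) are

$$S=\{(x,y)\in D\mid d(y)\le v(x)\},\qquad \mu=\inf_S F.$$

Call $\theta:\mathbb R^m\to[-\infty,+\infty]$ *admissible* if it is decreasing and $\theta(C(x))=v(x)$ for all $(x,y)\in D$. By (A3), the follower's value function

$$\theta_0(u)=\inf\{d(y)\mid g_2(u,y)\le 0,\ y\ge0\}$$

is admissible. Fix any admissible $\theta$.

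For $w=(x,y)$ put $H(w)=(C(x),d(y))$. Fix a box $[a,b]\supset H(S)$, for instance one containing the compact set $H(D)$. Define

$$D(z)=\{w\in D\mid H(w)\le z\},\qquad f(z)=\min_{D(z)}F,\qquad G=\{(u,t)\in[a,b]\mid t\le\theta(u)\}.$$

The sets $D(z)$ are compact and grow with $z$, so $f$ is decreasing. The set $G$ is downward because $\theta$ is decreasing. Thus

$$\min\{f(z)\mid z\in G\}\tag{Q}$$

is a monotonic optimization problem.

**Proposition 1** *Assume* (A1)–(A3) *and let $\theta$ be admissible. Then*

$$S=\bigcup_{z\in G}D(z).\tag{1}$$

*Consequently* (Q) *has optimal value $\mu$. If $\bar z$ solves* (Q), *every minimizer of $F$ on $D(\bar z)$ solves* (GBP). *If $\bar w$ solves* (GBP), *then $H(\bar w)$ solves* (Q).

*Proof* If $w\in S$, then $H(w)\in G$ and $w\in D(H(w))$. If $(x,y)\in D(u,t)$ with $(u,t)\in G$, then

$$d(y)\le t\le\theta(u)\le\theta(C(x))=v(x),$$

so $(x,y)\in S$. This proves (1). The rest follows by minimizing $F$ over the union (1) one member at a time. □

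## 4 The branch-reduce-and-bound algorithm

The algorithm keeps a finite list of boxes and a real number $\gamma$ that never increases. This number is the value of $f$ at the best known point of $G$, the *incumbent*. Until a point with finite value is known, $\gamma$ is a fixed number larger than $\max_DF$. The search is confined to

$$B_\gamma=\{(u,t)\in[a,b]\mid t=\theta(u),\ f(u,t)\le\gamma\}.$$

### 4.1 Branching

A box is bisected across a longest one of its first $m$ edges. If each box $[p^\nu,q^\nu]$ of a sequence lies in a half of its predecessor, then

$$\hat q^\nu-\hat p^\nu\to0.\tag{2}$$

Indeed, no edge ever grows. Some edge is halved infinitely often, so it tends to zero, and it is the longest of the $m$ each time it is halved.

### 4.2 Valid reduction

A *valid reduction* of $[p,q]$ may delete the box if it misses $B_\gamma$. Otherwise it returns a subbox $[p',q']\supset B_\gamma\cap[p,q]$ with

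$$q'_{m+1}\le\theta(\hat p),\qquad f(q')\le\gamma.\tag{3}$$

The simplest one lowers $q_{m+1}$ to $\min\{q_{m+1},\theta(\hat p)\}$, and deletes the resulting box if it is empty or if $f(q')>\gamma$. No point of $B_\gamma$ is lost, since $\theta$ and $f$ are decreasing. Conditions (3) are among those imposed in [13, (14) and Remarks 2, 5].

### 4.3 Valid bounds

A *valid bound* for a reduced box $M=[p,q]$ is a number $\beta(M)$ with

$$f(q)\le\beta(M)\le f(z)\qquad\text{for all }z\in B_\gamma\cap M.\tag{4}$$

The choice $\beta(M)=f(q)$ is always valid.

### 4.4 Algorithm and convergence

- **Step 0.** The list is empty and $[a,b]$ is the only new box.
- **Step 1.** Apply a valid reduction to each new box. Add the survivors to the list, each with a valid bound.
- **Step 2.** If a point $z\in G$ with $f(z)<\gamma$ is available, make it the incumbent and set $\gamma=f(z)$. Any listed box with $\beta(M)\ge\gamma$ may be deleted.
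- **Step 3.** If the list is empty, stop.
- **Step 4.** Select a listed box of least bound, remove it from the list and bisect it. Its halves are the new boxes. Go to Step 1.

A *filter* is an infinite sequence of selected boxes, each the reduction of a half of the preceding one.

**Proposition 2** *Assume* (A1)–(A3) *and let $\theta$ be admissible.*

1. *If the algorithm stops, the incumbent solves* (Q). *If it stops without an incumbent,* (GBP) *is infeasible.*
2. *If it does not stop, it generates a filter. For any filter $M_\nu=[p^\nu,q^\nu]$, let $\bar z=(\bar u,\bar t)=\lim q^\nu$ be the greatest point of $\bigcap_\nu M_\nu$. Then $\bar z$ solves* (Q) *if and only if $\bar z\in G$. This condition holds if $G$ is closed, and also if $\theta$ is upper semicontinuous at $\bar u$.*

*Proof* Consider Step 3 of any iteration. If $w\in S$ and $F(w)<\gamma$, the point $z=H(w)$ lies on the graph of $\theta$ and has $f(z)\le F(w)<\gamma$. No reduction or deletion can have discarded it, so it lies in a listed box of bound at most $F(w)$. Hence

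$$\text{if }\gamma>\mu,\text{ the list is nonempty and its least bound is at most }\mu.\tag{5}$$

At a stop we therefore have $\gamma\le\mu$. With Proposition 1, this gives the first assertion.

If the algorithm does not stop, the selected boxes form an infinite tree with at most two children per node, so a filter exists. Along any filter, $f(q^\nu)\le\mu$ for all large $\nu$. This follows from (4) and (5) if $\gamma$ always exceeds $\mu$, and from (3) otherwise. Also $D(q^\nu)\ne\emptyset$ by (3). So for large $\nu$ the compact sets

$$\{w\in D(q^\nu)\mid F(w)\le\mu\}$$

are nonempty, and they are nested because $q^\nu$ decreases. A common point $\bar w$ lies in $D(\bar z)$, whence $f(\bar z)\le F(\bar w)\le\mu$. By Proposition 1, $\bar z$ solves (Q) exactly when $\bar z\in G$.

Finally, (3) gives $q^{\nu+1}_{m+1}\le\theta(\hat p^\nu)$. The points $(\hat p^\nu,q^{\nu+1}_{m+1})$ thus lie in $G$, and they tend to $\bar z$ by (2). Either of the two stated conditions now gives $\bar z\in G$. □

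*Remark 1* The monotonicity cuts of [13, Prop. 11] are covered. Let $z\in B_\gamma\cap[p,q]$, and let $e^i$ be the $i$th unit vector. The point $p+(z_i-p_i)e^i$ lies below $z$, so it belongs to $G$. The point $q-(q_i-z_i)e^i$ lies above $z$, so it satisfies $t\ge\theta(u)$ and $f\le\gamma$. The cuts remove only values of the $i$th coordinate that fail one of these tests. Followed by the simple reduction of Sect. 4.2, they form a valid reduction.

*Remark 2* Suppose that the reduction also enforces $p'_{m+1}\ge\theta(\hat q)$, as in [13], and that $\theta$ is continuous at $\bar u$. Then $p^{\nu+1}_{m+1}\ge\theta(\hat q^\nu)\to\theta(\bar u)\ge\bar t$, so the filter shrinks to the single point $\bar z$.

## 5 Discussion

### 5.1 Relation to the original statements

The function used in [13] is

$$\theta_D(u)=\min\{d(y)\mid (x,y)\in D,\ C(x)\le u\}.$$

It is decreasing, and $\theta_D\ge\theta_0$ by (A3). It is therefore admissible whenever each $x$ occurring in $D$ has an optimal reply that satisfies $g_1\le0$. In particular, it is admissible if $g_1$ does not involve $y$.

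In general, let $\theta=\theta_D$ and $[a,b]\supset H(D)$. The proof of Proposition 1 shows that the union in (1) equals

$$\{(x,y)\in D\mid d(y)\le\theta_D(C(x))\}\supset S.$$

So the printed problem (Q) is equivalent to a relaxation of (GBP). The printed equality of optimal values holds precisely when this relaxation is exact. It need not be (Example 1), in line with the known fact that a leader's constraint involving $y$ cannot be passed to the follower [6]; see also [2].

The fourth assumption of [13] is the following.

- **(A4)** $\theta_D$ and $f$ are continuous on the interiors of the sets $U$ and $W$ on which they are respectively finite.

If $\theta_D$ is admissible and $\bar u\in\operatorname{int}U$, Proposition 2 gives the original conclusion using only the part of (A4) that concerns $\theta_D$. On the boundary of $U$, (A4) gives no information, and the conclusion can fail (Example 2).

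### 5.2 Cases in which the limit point is feasible

The freedom in choosing $\theta$ often removes the difficulty at the boundary. Let $X=\{x\mid(x,y)\in D\text{ for some }y\}$.

**Proposition 3** *Assume* (A1)–(A3). *In each of the following cases $\theta$ is admissible and $\bar z\in G$ for every filter.*

1. *$\theta=\theta_0$, the function $g_2(u,\cdot)$ is convex for every $u$, and for each $x\in X$ some $y\ge0$ has $g_2(C(x),y)<0$.*
2. *$\mathrm R(x)$ is the linear program $\min\{\langle d,y\rangle\mid A_2x+B_2y\ge c,\ y\ge0\}$, with $C(x)=A_2x$, and*
$$\theta(u)=\max\{\langle\lambda,c-u\rangle\mid B_2^T\lambda\le d,\ 0\le\lambda_i\le\rho\text{ for all }i\},$$
*where $\rho$ bounds the coordinates of all vertices of $\{\lambda\ge0\mid B_2^T\lambda\le d\}$.*
3. *$v$ is upper semicontinuous on $X$, and $\theta(u)=\sup\{v(x)\mid x\in X,\ C(x)\ge u\}$, with $\sup\emptyset=-\infty$.*

*Proof* 1. The proof of Proposition 2 shows that $D(\bar z)\neq\emptyset$, so $\bar u\ge C(x)$ for some $x\in X$. Hence $g_2(\bar u,y^0)<0$ for some $y^0\ge0$. Let $y\ge0$ satisfy $g_2(\bar u,y)\le0$, and put $y^\alpha=(1-\alpha)y+\alpha y^0$ with $0<\alpha<1$. Then $g_2(u,y^\alpha)<0$ for $u$ near $\bar u$, so $\limsup_{u\to\bar u}\theta_0(u)\le d(y^\alpha)$. Letting $\alpha\to0$ and taking the infimum over $y$ shows that $\theta_0$ is upper semicontinuous at $\bar u$.

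2. By (A3) and linear programming duality, the dual of $\mathrm R(x)$ attains the value $v(x)$ at a vertex. Hence $\theta(C(x))=v(x)$. The function $\theta$ is a maximum of finitely many decreasing affine functions, so it is decreasing and continuous.

3. The function $\theta$ is decreasing. It is admissible because $C(x')\ge C(x)$ implies $v(x')\le v(x)$. Since $X$ is compact and $v$ is upper semicontinuous,

$$G=\{(u,t)\in[a,b]\mid u\le C(x),\ t\le v(x)\text{ for some }x\in X\},$$

and this set is closed. □

Case 2 covers bilevel linear programs satisfying (A2) and (A3), with no constraint qualification. A similar extension of a value function beyond its domain was used for efficient sets in [3]. Case 3 is mainly of theoretical interest, since evaluating its $\theta$ is itself a global optimization problem.

## 6 Examples

*Example 1* Let $n_1=n_2=m=1$ and

$$C(x)=x,\qquad d(y)=y,\qquad g_1=\max\{x-2,\ 1-y,\ y-2\},\qquad g_2(u,y)=2-u-y.$$

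The follower replies with $y=\max\{2-x,0\}$, so $S=\{(x,2-x)\mid 0\le x\le1\}$. Take $[a,b]=[0,2]\times[1,2]$ and $F=-x$. Then $\mu=-1$.

On their domains, $\theta_D(u)=\max\{2-u,1\}$ and $f(u,t)=-\min\{u,2\}$, so (A1)–(A4) hold. With $\theta=\theta_D$, however, $(2,1)\in G$ and $f(2,1)=-2<\mu$. This contradicts the printed equality in [13, Prop. 9].

Now take $F=x+y$. The point $(\bar u,\bar t)=(1,1)$ solves (Q) for both $\theta_0$ and $\theta_D$. The recovery problem printed in [13, Prop. 9] has $g_2(\bar u,y)\le0$ in place of $g_2(C(x),y)\le0$. Its solution is $(0,1)$, which is not in $D$. One must minimize over $D(\bar z)$, as in Proposition 1.

*Example 2* This example adapts the classical boundary discontinuity of a quadratic-over-linear function [9, Sect. 10]. Let $n_1=m=2$ and $n_2=1$. Writing $s=\max\{-u_1,0\}$, set

$$F=x_1-y,\qquad g_1=\max\{x_1,x_2\}-1,\qquad d(y)=y,$$

$$C(x)=(-x_1,\ x_1^2+x_2),\qquad g_2(u,y)=\max\{s^2-u_2|y|,\ y-1\}.$$

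The follower's unique reply is $v(x)=x_1^2/(x_1^2+x_2)$ if $x_1>0$, and $v(x)=0$ if $x_1=0$. Assumptions (A1)–(A3) hold, and $\theta_D$ is admissible because $g_1$ does not involve $y$.

Here $\operatorname{int}U=\{u\mid u_1>-1,\ u_2>s^2\}$. Fix such a $u$, and consider the points $x\in[0,1]^2$ with $C(x)\le u$. They satisfy $x_1\ge s$ and $x_1^2+x_2\le\min\{u_2,1+x_1^2\}$. Hence both $x_1$ and $v(x)$ are smallest at $x=(s,\min\{1,u_2-s^2\})$. It follows that, on $\operatorname{int}U$ and $\operatorname{int}W$ respectively,

$$\theta_D(u)=\frac{s^2}{\min\{u_2,\,1+s^2\}},\qquad f(u,t)=s-\min\{t,1\}.$$

So (A4) holds as well.

On $S$ we have $F=0$ when $x_1=0$. When $x_1>0$ we have $F\ge x_1-1>-1$, with $F=x_1-1$ if $x_2=0$. Thus $\mu=-1$ is not attained, and by Proposition 1 no point solves (Q). By the first part of Proposition 2 the algorithm runs forever, and no filter yields an optimal solution. Hence [13, Prop. 12] fails under (A1)–(A4) alone.

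## 7 Conclusion

Under (A1)–(A3), identity (1) gives the equivalence of (GBP) and (Q) for every admissible value function. Applied along a filter, the same compact sets show that the limit of the upper corners is optimal as soon as it is feasible. The only regularity left to check is upper semicontinuity of $\theta$ at one point, and Example 2 shows that this condition cannot simply be dropped.
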